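\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathbb{S}}

\title{Stability analysis of wide shallow neural operators under refinement of the output mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gradient descent trains a wide shallow neural operator to zero loss. The Gram matrix that governs the training is a sum of two Kronecker products, one from the branch net and one from the trunk net, and either one suffices for convergence. We ask what the presence of both does to the learned operator, and find that it causes an instability under refinement of the output mesh. Let $\delta$ be the mesh width and $\gamma$ the ratio of the trunk and branch learning rates. For a fixed number of input functions, the worst-case amplification of label noise has exact order $(1+\gamma/\delta^2)^2$. For $n_1$ random inputs from a smooth one-parameter family, the mean amplification has exact order $1+\gamma/(n_1\delta)^2$. Both laws hold on every quasi-uniform mesh in every dimension. For closed $D$-parameter families, the transition lies at $\gamma\approx n_1^{2/D}\delta^2$, up to logarithms. On one-parameter families with fine meshes, training with equal learning rates is inconsistent for generic continuous operators even when the labels are exact, whereas training with a frozen trunk is consistent for all of them. The lower bounds on the amplification extend to physics-informed training.
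\end{abstract}

\maketitle

\section{Introduction}

A numerical method for a Partial Differential Equation (PDE) is expected to remain stable when its mesh is refined. For explicit schemes this takes the form of a Courant condition, which ties the time step to the mesh width. Neural operators learn solution maps of PDEs from discretized examples, so the same demand can be made of them.

The shallow neural operator of Chen and Chen \cite{CC}, on which DeepONet \cite{Lu} is based, multiplies a branch net, which reads the input function, by a trunk net, which reads the query point. The training of such models has been studied through the Neural Tangent Kernel (NTK) \cite{WWP} and through restricted strong convexity \cite{CSB}. Our starting point is the work of Xu, Li and Huang \cite{XLH}. They prove that gradient descent reaches zero loss at large width, and they identify the limiting Gram matrix as a sum $H^\infty+\tilde H^\infty$ of two Kronecker products. They also remark that a lower bound on either term is enough for their argument. For other operator architectures, \cite{NM} obtains generalization rates under early stopping, and \cite{SYZ} gives a resolution-independent analysis of regularized training built on separable kernels. These works do not determine how the output mesh affects the interpolant selected by a branch--trunk network.

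More is known about scalar interpolation. Following \cite{Mal}, overfitting is called tempered if the risk stays bounded and catastrophic if it diverges. Interpolation with the ReLU NTK is inconsistent under noise in fixed dimension \cite{Haas}, and it is nearly piecewise linear on equally spaced points of a line \cite{Lai}. Close pairs of nodes are known to cause overshoot for cubic splines \cite{Nord} and for minimum-norm univariate ReLU networks \cite{JVS}, and our lower bounds use this idea. For vector outputs, a single Kronecker product interpolates each output separately \cite{BCW}, so the mesh plays no role. A sum of two products can be diagonalized simultaneously, a device used for computation in \cite{Rak}.

In this paper we ask: \emph{if one Kronecker product is enough for convergence, what does the second do to the learned operator?} We show that it makes the interpolation between input functions depend on the output mesh. The effect is governed by the number
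\[
R=\frac{\text{trunk learning rate}}{\text{branch learning rate}}\times\left(\frac{\text{spacing of the input functions}}{\text{mesh width}}\right)^2 .
\]
Theorems 1 and 2 give the exact order of the resulting noise amplification, and Theorem 3 locates the transition for families with several parameters. In particular, with the equal learning rates of \cite{XLH}, observing the same output functions at more points can turn tempered overfitting into catastrophic overfitting. To our knowledge, neither this dependence on the mesh nor the condition that removes it has been identified before.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a kernel $K$ and a signed measure $v$, we put $Kv=\int K(\cdot,x)\,dv(x)$, $\langle v,f\rangle=\int f\,dv$ and $|v|_K^2=\langle v,Kv\rangle$. A vector indexed by sample points is identified with a measure on those points. The reproducing kernel norm is $\|f\|_K$, so $\|Kv\|_K=|v|_K$ and $|\langle v,f\rangle|\le|v|_K\|f\|_K$.

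The constants $c,C$ and those in $\lesssim,\asymp$ may depend on the dimensions, the mesh constant $c_Y$ and the input family with its distribution, all introduced below. Unless stated otherwise, they are independent of $n_1,n_2,\delta,\gamma$ and $\mu$.

\section{Preliminaries}

We use the model and initialization of \cite{XLH}:
\[
G(u)(y)=\frac1{\sqrt m}\sum_{r=1}^m\Big[\frac1{\sqrt p}\sum_{k=1}^p\tilde a_{rk}\sigma(\tilde w_{rk}^Tu)\Big]\sigma(w_r^Ty).
\]
Here $\sigma$ is the ReLU, the $\tilde a_{rk}$ are fixed independent random signs, and the weights start as independent standard Gaussian vectors. Gradient descent is applied to $\frac12\sum_{i,j}(G(u_i)(y_j)-z^i_j)^2$, with learning rate $\eta$ for the branch weights $\tilde w_{rk}$ and $\gamma\eta$ for the trunk weights $w_r$. The algorithm of \cite{XLH} has $\gamma=1$, and $\gamma=0$ freezes the trunk.

There are $q\ge1$ sensors, and the output domain has dimension $d\ge1$. We append a bias coordinate and normalize, and assume that the distinct inputs $u_1,\dots,u_{n_1}$ lie in $\Omega^q$ and the query points $y_1,\dots,y_{n_2}$ lie in $\Omega^d$, where
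\[
\Omega^k=\{x\in\Sp^k\subset\R^{k+1}:x_{k+1}\ge1/2\}.
\]
Except in Section 5, the query points form a \emph{mesh of width} $\delta\in(0,1]$. This means that their mutual distances are at least $\delta$ and that $n_2\ge c_Y\delta^{-d}$ for a fixed $c_Y>0$. Quasi-uniform meshes of a fixed domain satisfy this condition.

A \emph{family} of inputs is a smooth compact embedded submanifold $\M\subset\Omega^q$ of dimension $D$. We take it to be an arc if $D=1$, and connected without boundary if $D\ge2$. Distances on $\M$ are geodesic, and are comparable to Euclidean distances.

For unit vectors $x,x'$ at angle $\theta$ and a standard Gaussian vector $w$, let
\begin{align*}
K(x,x')&=\E\big[x^Tx'I\{w^Tx\ge0,\ w^Tx'\ge0\}\big]=\frac{(\pi-\theta)\cos\theta}{2\pi},\\
S(x,x')&=\E\big[\sigma(w^Tx)\sigma(w^Tx')\big]=K(x,x')+\frac{\sin\theta}{2\pi}.
\end{align*}
Let $K_U,S_U$ and $K_Y,S_Y$ be their Gram matrices on the inputs and on the mesh. All four are positive definite, and the matrices of \cite{XLH} are $H^\infty=S_U\otimes K_Y$ and $\tilde H^\infty=K_U\otimes S_Y$. With $K_U(u)=(K(u_i,u))_i$ and $S_U(u)=(S(u_i,u))_i$, define
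\[
\Theta=\gamma H^\infty+\tilde H^\infty,\qquad
\A_\gamma(u)=\big(\gamma S_U(u)^T\otimes K_Y+K_U(u)^T\otimes S_Y\big)\Theta^{-1}.
\]
Let $G^t(u)\in\R^{n_2}$ be the prediction on the mesh after $t$ steps, and let $G^t(U)\in\R^{n_1n_2}$ collect the training predictions. The usual linearization argument \cite{Jac,Lee} gives the following.

\begin{lemma}\label{wide}
Fix the data, $p\ge1$, $\gamma\ge0$, $u\in\Omega^q$ and $0<\eta<1/\|\Theta\|$. As $m\to\infty$, gradient descent converges to zero loss with probability tending to one, and
\[
G^\infty(u)-G^0(u)-\A_\gamma(u)\big(z-G^0(U)\big)\to0\quad\text{in probability}.
\]
\end{lemma}

Thus the infinite-width prediction is $\A_\gamma(u)z$ plus a centered term that does not depend on the labels. We study
\[
V_\gamma(u)=\frac1{n_2}\|\A_\gamma(u)\|_F^2,\qquad W_\gamma(u)=\frac1{n_2}\|\A_\gamma(u)-\A_0(u)\|_F^2 .
\]
Independent centered label noise of variance one increases the expected mean squared error of the prediction at $u$ by exactly $V_\gamma(u)$. We call $V_\gamma$ the \emph{amplification}. The quantity $W_\gamma$ measures the effect of training the trunk, and $|\sqrt{V_\gamma}-\sqrt{V_0}|\le\sqrt{W_\gamma}$.

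\section{Worst-Case Analysis}

We first reduce the problem to scalar interpolation. For $\mu\ge0$, let
\[
f^\mu(u)=(f_i^\mu(u))_{i\le n_1}=(K_U+\mu S_U)^{-1}\big(K_U(u)+\mu S_U(u)\big).
\]
These are the cardinal functions of the kernel $K+\mu S$. Since $\A_0(u)=f^0(u)^T\otimes I$, the amplification $V_0=\|f^0\|^2$ does not depend on the mesh. For $\gamma>0$, the mesh enters through $T=S_Y^{-1}K_Y$. Let $\mu_1\le\dots\le\mu_{n_2}$ be its eigenvalues.

\begin{lemma}\label{spec}
We have $l^{2/d}\lesssim\mu_l\lesssim\delta^{-2}$. In particular, $\mu_l\asymp\delta^{-2}$ for $l\ge n_2/2$.
\end{lemma}

The matrix $T$ is not normal in general, so its eigenvalues alone give only lower bounds. The weights in the next lemma provide the upper bounds.

\begin{lemma}\label{transfer}
There are weights $\rho_l\ge0$, depending only on the mesh, such that $\sum_l\rho_l\mu_l\lesssim\delta^{-2}$ and, at every $u$,
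\[
V_\gamma\ge\frac1{n_2}\sum_l\|f^{\gamma\mu_l}\|^2,\qquad
\frac1{n_2}\sum_l\|f^{\gamma\mu_l}-f^0\|^2\le W_\gamma\le\sum_l\rho_l\|f^{\gamma\mu_l}-f^0\|^2 .
\]
\end{lemma}

Next, we determine when a close pair of inputs causes overshoot.

\begin{lemma}\label{over}
For each family $\M$ there is $\epsilon\in(0,1/4)$ with the following property. Let the inputs lie in $\M$, let $h\le1$, and suppose that $u_1$ is at distance at least $h$ from $\partial\M$ and from $u_3,\dots,u_{n_1}$. Put $g=\operatorname{dist}(u_1,u_2)$.

(a) Suppose that $g\le\epsilon h/2$ and $\mu gh\ge1/\epsilon$. Then $|f_2^\mu|\ge\epsilon h/(8g)$ on a fixed fraction of the shell $\{u\in\M:\epsilon h/2\le\operatorname{dist}(u,u_1)\le\epsilon h\}$, and on all of it if $D=1$. On the whole shell, $|f_2^0|\lesssim\sqrt{h/g}$.

(b) If $D=1$ and $g\ge h$, then $\int_{\operatorname{dist}(u,u_1)\le\epsilon h}(f_1^\mu)^2\gtrsim h$ for every $\mu\ge0$.
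\end{lemma}

These lemmas lead to our first result.

\begin{theorem}\label{worst}
Let $n_1\ge2$. For every mesh of width $\delta$ and every $\gamma\ge0$,
\[
\sup_{u_1,\dots,u_{n_1},\,u\in\Omega^q}V_\gamma(u)\asymp\Big(1+\frac{\gamma}{\delta^2}\Big)^2 .
\]
The constants depend only on $n_1$, $d$ and $c_Y$, and not on the number of sensors.
\end{theorem}

\textbf{Proof Sketch:} By Lemmas \ref{spec} and \ref{transfer}, half of the output modes are interpolated across inputs with the kernel $K+\mu S$, where $\mu\asymp\gamma\delta^{-2}$. Consider a unit difference between the labels of two inputs at distance $g$, with all other inputs at distance $h$. The rough kernel $K$ can fit it by a bounded step, at cost $1/g$. The smooth kernel $\mu S$ fits it at cost $1/(\mu g^2h)$, but keeps the slope $1/g$ over a distance $h$. The smooth fit is cheaper when $g\gtrsim1/(\mu h)$, so the largest overshoot is of order $\mu h^2$. Complete proofs of all statements are in the Appendix.

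\begin{remark}
Uniform stability therefore holds exactly when $\gamma\lesssim\delta^2$. This has the form of the Courant condition for the heat equation, for a similar reason: by \eqref{dir} below, the numbers $(d+1)\mu_l-1$ are Ritz values of the Laplacian on the sphere of trunk weights. The condition does not prevent linear convergence, since $\Theta\succeq\tilde H^\infty$.
\end{remark}

\section{Random Input Analysis}

We now show that the instability also occurs for ordinary random samples. Let the inputs be drawn independently from a probability measure $\nu$ with a smooth positive density on a family $\M$. Let $n_1\ge3$, and put
\[
R=\frac{\gamma}{n_1^{2/D}\,\delta^2}.
\]
When $D=1$, we exclude extrapolation by integrating over the subarc $J$ between the two extreme inputs. In this case, $\varphi_i$ denotes the cardinal function of piecewise linear interpolation in arclength, and $g_{\max}$ is the largest gap between consecutive inputs.

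To use Lemma \ref{transfer}, we need scalar bounds that are linear in $\mu$ over the whole range $\mu>0$.

\begin{lemma}\label{scalar}
(a) If $D=1$, then
\[
\E\int_J\|f^\mu-f^0\|^2d\nu\lesssim\mu n_1^{-2},\qquad\sum_i\int_J(f_i^0-\varphi_i)^2d\nu\lesssim g_{\max}^4 .
\]
(b) If $D\ge2$, then $\E\int\|f^\mu-f^0\|^2d\nu\lesssim\mu n_1^{-2/D}(\log n_1)^{1+3/D}$.
\end{lemma}

For one-parameter families we obtain the exact order, with no logarithmic loss.

\begin{theorem}\label{arc}
Let $D=1$ and $\bar V_\gamma=\int_JV_\gamma\,d\nu$. For every mesh of width $\delta$ and every $\gamma\ge0$,
\[
\E\bar V_\gamma\asymp1+\frac{\gamma}{(n_1\delta)^2}.
\]
Moreover, $\bar V_\gamma\gtrsim1+\min\{R,n_1\}$ with probability at least $c$. If $n_1\to\infty$ and $R\to0$, then $\E\bar V_\gamma\to2/3$.
\end{theorem}

\textbf{Proof Sketch:} The upper bound combines Lemmas \ref{transfer} and \ref{scalar}. For the lower bound, a fraction of order $1/R$ of the gaps are about $R$ times shorter than average. Next to each of them, Lemma \ref{over} gives an amplification of order $R^2$.

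\begin{remark}
For $\gamma=1$ the law reads $\E\bar V_1\asymp1+n_2^{2/d}/n_1^2$. Thus the mean amplification stays bounded if and only if $n_2\lesssim n_1^d$.
\end{remark}

The same number $R$ marks the transition for families with several parameters.

\begin{theorem}\label{many}
Let $D\ge2$. For every mesh of width $\delta$ and every $\gamma\ge0$, the following hold.

(a) $\E\int W_\gamma\,d\nu\lesssim R(\log n_1)^{1+3/D}$.

(b) For $C\le t\le cR$, the set on which both $V_\gamma\ge ct^2$ and $W_\gamma\ge ct^2$ has expected $\nu$-measure at least $ct^{-D}$. If also $t\le n_1^{1/D}$, its measure is at least $ct^{-D}$ with probability at least $c$.
\end{theorem}

Hence $\E\int W_\gamma\,d\nu$ tends to zero when $R(\log n_1)^{1+3/D}\to0$, and is bounded below once $R$ exceeds a constant. For large $R$, the moments satisfy $\E\int V_\gamma^{k/2}d\nu\gtrsim R^{k-D}$ for each fixed $k>D$.

The instability also affects learning from exact labels.

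\begin{corollary}\label{exact}
Let $D=1$. For each $n_1$, fix a mesh of width $\delta_{n_1}$, where $n_1\delta_{n_1}\to0$. For a continuous operator $G^*\in C(\M\times\Omega^d)$, take $z_j^i=G^*(u_i)(y_j)$ and put
\[
\mathrm{Err}_{n_1}(G^*)=\E\int_J\frac1{n_2}\big\|\A_\gamma(u)z-(G^*(u)(y_j))_j\big\|^2d\nu(u).
\]
If $\gamma=0$, then $\mathrm{Err}_{n_1}(G^*)\to0$ for every $G^*$. If $\gamma=1$, then $\limsup\mathrm{Err}_{n_1}(G^*)=\infty$ for every $G^*$ in a dense $G_\delta$ subset of $C(\M\times\Omega^d)$.
\end{corollary}

\section{Physics-Informed Neural Operators}

In \cite[Section 5]{XLH}, the trunk activation is $\sigma_3=\mathrm{ReLU}^3$ and the differential operator is $\mathcal L=\partial_{y_0}-\sum_{k=1}^d\partial^2_{y_k}+1$. There are $n_2$ interior points $y_j$ and $n_3$ boundary points $\tilde y_j$ in $\R^{d+1}$. Let $\Phi(w)\in\R^{n_2+n_3}$ have the entries
\[
n_2^{-1/2}\mathcal L\big(\sigma_3(w^Ty)\big)\big|_{y=y_j}\qquad\text{and}\qquad n_3^{-1/2}\sigma_3(w^T\tilde y_j).
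\]
The Gram matrices keep their Kronecker form, with $S_Y=\E[\Phi\Phi^T]$ and $K_Y=(\E[\nabla\Phi_j^T\nabla\Phi_{j'}])_{j,j'}$. They are positive definite if no two collocation points are parallel \cite[Lemma 6]{XLH}.

We define $\A_\gamma,V_\gamma,W_\gamma$ as before, with $n_2+n_3$ in place of $n_2$. The labels are now the scaled source and boundary data of each input. The predictions are the scaled values of $\mathcal LG(u)$ in the interior and of $G(u)$ on the boundary. Lemma \ref{wide} holds with the same proof, so $V_\gamma(u)$ measures how errors in these data enter the residual at a new input.

\begin{theorem}\label{pinn}
Suppose that no two collocation points are parallel. Then $V_0=\|f^0\|^2$ does not depend on them, and all lower bounds of Theorems \ref{worst}--\ref{many} hold with $\delta=(n_2+n_3)^{-1/d}$. No separation of the collocation points is required.
\end{theorem}

\section{Conclusion and Future Work}

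When both nets are trained, each output mode is interpolated across the inputs with its own kernel. Refining the mesh shifts these kernels from $K$ towards the smoother and less stable $S$. For worst-case inputs and for random one-parameter families, we have found the exact size of this effect and the largest trunk learning rate, up to constants, that keeps it bounded.

Our results concern the infinite-width limit, training to zero loss, and errors measured on the training mesh. For $D\ge2$ we have located the transition, but we have not proved an upper bound matching the tail in Theorem \ref{many}(b). For physics-informed training with $\gamma>0$ we have only lower bounds. The effect of early stopping and the extension to deep operator networks are also left open.

\section*{Appendix}

An \emph{$r$-bump}, for $0<r\lesssim1$, is a smooth function on the sphere that is supported in a ball of radius $O(r)$ and whose derivatives of order $j\ge0$ are $O(r^{-j})$. Reproducing kernel norms refer to restrictions to $\Omega^k$. When an index $i$ is fixed, we write
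\[
v^\mu=(K_U+\mu S_U)^{-1}e_i,\qquad f_i^\mu=Kv^\mu+\mu Sv^\mu,\qquad\mathcal E=|v^\mu|_K^2+\mu|v^\mu|_S^2 .
\]
The auxiliary Lemmas \ref{kernel} and \ref{energy} are proved at the end, independently of the rest.

\section{Proof of Worst-Case Analysis}

\subsection{Proof of Lemma \ref{wide}}
Let $\vartheta_r=(w_r,\tilde w_{r1},\dots,\tilde w_{rp})$. Let $\mathcal J(\vartheta)$ be the Jacobian of the training and test predictions, with $\sigma'=I\{\cdot\ge0\}$. Its $r$-th block is $m^{-1/2}j(\vartheta_r)$, where $j$ depends on the signs, grows polynomially, and is continuous almost everywhere.

Fix $B$ and suppose that $\|\vartheta-\vartheta(0)\|\le B$. At most $B^2/\xi^2$ blocks move by more than $\xi$. With probability tending to one, they contribute $m^{-1}(\log m)^{O(1)}$ to $\|\mathcal J(\vartheta)-\mathcal J(\vartheta(0))\|_F^2$. The other blocks contribute at most the average squared oscillation of $j$ on the $\xi$-balls about the $\vartheta_r(0)$, whose mean tends to zero with $\xi$. Hence $\mathcal J(\vartheta)=\mathcal J(\vartheta(0))+o(1)$ in probability, uniformly on the ball of radius $B$.

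Put $\zeta_t=z-G^t(U)$. For a step inside the ball, integrating $\mathcal J$ along the step and using the law of large numbers gives
\[
\zeta_{t+1}=(I-\eta\Theta+o(1))\zeta_t,\qquad G^{t+1}(u)-G^t(u)=\eta(\A_\gamma(u)\Theta+o(1))\zeta_t .
\]
So $\zeta_t$ decays geometrically and the path has length $O(\|\zeta_0\|)$. Since $\E\|\zeta_0\|^2$ is independent of $m$, induction keeps all iterates in the ball with probability arbitrarily close to one when $B$ is large. The second increment equals $\A_\gamma(u)(\zeta_t-\zeta_{t+1})+o(1)\zeta_t$. Summing over $t$ proves the claim. \qed

\subsection{Proof of Lemma \ref{spec}}
The $\mu_l$ are the min--max values of $|v|_K^2/|v|_S^2$ over measures on the mesh. By \eqref{dir} and the Rayleigh--Ritz principle, $(d+1)\mu_l$ is at least the $l$-th eigenvalue of $1-\Delta$ on $\Sp^d$. This eigenvalue has order $l^{2/d}$.

For the upper bound, choose $\delta$-bumps $b_j$ with disjoint supports and $b_j(y_j)=1$. Since $\|v\|^2=\langle v,\sum_jv_jb_j\rangle$, Lemma \ref{kernel}(b) gives the familiar bounds
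\begin{equation}\label{least}
K_Y\succeq c\delta I,\qquad S_Y\succeq c\delta^3I .
\end{equation}
In the variable $t=\cos\theta$, we have $dS/dt=\frac14+\frac1{2\pi}\arcsin t$ and $K=t\,dS/dt$. Hence $S=\sum_ka_kt^k$ and $K=\sum_kka_kt^k$, where $0\le a_k\lesssim(1+k)^{-5/2}$. Each matrix $((y_j^Ty_{j'})^k)_{j,j'}$ is positive semidefinite. Inner products in $\Omega^d$ are at least $-1/2$, so for $k>\delta^{-2}$ its absolute row sums are at most
\[
\sum_{j'}\big(e^{-k\|y_j-y_{j'}\|^2/2}+2^{-k}\big)\lesssim1,
\]
by the separation of the mesh. Splitting the series at $k=\delta^{-2}$ yields $K_Y\preceq\delta^{-2}S_Y+C\delta I\preceq C\delta^{-2}S_Y$. \qed

\subsection{Proof of Lemma \ref{transfer}}
Let $\phi_l$ be eigenvectors of $T$, orthonormal for the inner product defined by $K_Y$. From $K_Y\phi_l=\mu_lS_Y\phi_l$ we obtain
\[
\A_\gamma(u)^T\phi_l=f^{\gamma\mu_l}(u)\otimes\phi_l .
\]
Thus the $i$-th block of $\A_\gamma(u)^T$ is the function $\mu\mapsto f_i^{\gamma\mu}(u)$ applied to $T$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. This proves both lower bounds.

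Write $e_j=\sum_la_{jl}\phi_l$ and set $\rho_l=\sum_ja_{jl}^2/(n_2\lambda_{\min}(K_Y))$. For every real function $F$,
\[
\frac1{n_2}\|F(T)\|_F^2\le\frac{\sum_j|F(T)e_j|_K^2}{n_2\lambda_{\min}(K_Y)}=\sum_l\rho_lF(\mu_l)^2 .
\]
Applying this to each block gives the upper bound for $W_\gamma$.

It remains to bound $\sum_l\rho_l\mu_l$. We have $\sum_la_{jl}^2\mu_l=e_j^TK_YS_Y^{-1}K_Ye_j$. This is the least value of $\|\psi\|_S^2$ among functions $\psi$ that agree with $K(\cdot,y_j)$ on the mesh. Now $K(\cdot,y_j)=S(\cdot,y_j)-\frac1{2\pi}\sin\theta$, where $\theta$ is the angle to $y_j$, and $\|S(\cdot,y_j)\|_S\le1$. At every mesh point, either $\theta=0$ or $\delta\le\theta\le2\pi/3$. By a dyadic partition of unity, $\sin\theta$ therefore agrees on the mesh with $\sum_rr\,b_r$, where $r=\delta,2\delta,4\delta,\dots$ runs up to $O(1)$ and $b_r$ is an $r$-bump. By Lemma \ref{kernel}(b), this sum has $S$-norm $O(\sum_rr^{-1/2})=O(\delta^{-1/2})$. Hence $\sum_la_{jl}^2\mu_l\lesssim\delta^{-1}$, and \eqref{least} gives $\sum_l\rho_l\mu_l\lesssim\delta^{-2}$. \qed

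\subsection{Proof of Lemma \ref{over}}
Use normal coordinates $s$ on $\M$ centered at $u_1$, so that $u-u_1=s+O(\|s\|^2)$. Put $r=\|s\|$.

(a) Lemma \ref{energy} with $i=2$ gives
\[
\|Kv^\mu\|_K\lesssim\frac1{g\sqrt{\mu h}},\qquad\|\mu Sv^\mu\|_S\lesssim\frac1{g\sqrt h}.
\]
Since $f_2^\mu(u_1)=0$, Lemma \ref{kernel}(d) provides a tangent vector $a$ such that, for $g\le r\le\epsilon h$,
\[
|f_2^\mu(u)-a^Ts|\le C\frac rg\Big(\frac1{\sqrt{\mu gh}}+\sqrt{\frac rh}\Big)\le\frac r{8g},
\]
provided that $\epsilon$ is small. Taking $u=u_2$ gives $\|a\|\ge7/(8g)$. Therefore $|f_2^\mu|\ge r/(4g)$ on the part of the shell in the double cone $|a^Ts|\ge\|a\|r/2$. This is a fixed fraction of the shell, and all of it if $D=1$. The bound on $f_2^0$ follows from Lemma \ref{kernel}(d) and $\|f_2^0\|_K^2\lesssim1/g$, which is again Lemma \ref{energy}.

(b) Lemma \ref{energy} with $i=1$ gives $\|Kv^\mu\|_K\lesssim h^{-1/2}$ and $\|\mu Sv^\mu\|_S\lesssim h^{-3/2}$. As above, $|f_1^\mu(u)-1-as|\le C\sqrt{r/h}\le1/2$ for some $a$ and all $r\le\epsilon h$. The values at $s$ and $-s$ thus sum to at least one, which proves the claim. \qed

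\subsection{Proof of Theorem \ref{worst}}
For the lower bound, $V_\gamma(u_1)=1$, so we may assume that $\gamma\delta^{-2}$ is large. Let $\M$ be a copy of $\Omega^1$ in $\Omega^q$, let $u_1$ be its midpoint, and take $h=1/2$. Place $u_3,\dots,u_{n_1}$ near an endpoint, and place $u_2$ at distance $g=C\delta^2/\gamma$ from $u_1$. By Lemma \ref{spec}, Lemma \ref{over}(a) applies to $\mu=\gamma\mu_l$ for all $l\ge n_2/2$. Lemma \ref{transfer} then gives $V_\gamma\gtrsim g^{-2}$ on the shell.

For the upper bound, constants may depend on $n_1$. The kernels depend only on inner products. By restricting to the span of the inputs, $u$ and the pole, we may thus assume that $q\le n_1+1$. We claim that, uniformly over all sets of distinct inputs,
\begin{equation}\label{lip}
\|K_U^{-1}\psi|_U\|\lesssim\|\psi\|_\infty+\operatorname{Lip}(\psi),\qquad\psi|_U=(\psi(u_i))_i .
\end{equation}

Take a Euclidean minimum spanning tree of the inputs, rooted at $u_1$. Let $P$ be the square matrix with one column $e_i-e_{i'}$ for each edge $\alpha$, joining a child $u_i$ to its parent $u_{i'}$, and one more column $e_1$, indexed by $\alpha=0$. Let $g_\alpha$ be the edge length, with $g_0=1$. Put $\Gamma=\operatorname{diag}(g_\alpha)$ and $N=P^TK_UP$. Since $K$ is Lipschitz in each variable, $\Gamma^{-1}N$ has bounded entries.

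Removing an edge $\alpha$ leaves two sets of inputs at distance at least $g_\alpha$. Let $\chi_\alpha=1-\prod_i(1-b_i)$, where $i$ runs over the set without the root, and $b_i$ is a $g_\alpha$-bump equal to one at $u_i$ and to zero on the other set. Put $\chi_0=1$. Expanding the product gives $\|\chi_\alpha\|_K^2\lesssim1/g_\alpha$. For every vector $x$ we have $x_\alpha=\langle Px,\chi_\alpha\rangle$, so $g_\alpha x_\alpha^2\lesssim x^TNx$. Hence $N\succeq c\Gamma$ and $\det(\Gamma^{-1}N)\gtrsim1$. By Cramer's rule, $(\Gamma^{-1}N)^{-1}$ is bounded. Now \eqref{lip} follows from $K_U^{-1}=P(\Gamma^{-1}N)^{-1}\Gamma^{-1}P^T$.

Taking $\psi=K(\cdot,u)$ in \eqref{lip} gives $V_0(u)=\|f^0(u)\|^2\lesssim1$. Next let $\psi=S(\cdot,u)-\sum_if_i^0(u)S(\cdot,u_i)$, so that $\|\psi\|_S\lesssim1$. Then
\[
f^\mu(u)-f^0(u)=\mu x,\qquad(K_U+\mu S_U)x=\psi|_U .
\]
From $\mu|x|_S^2\le\langle x,\psi\rangle$ we get $\|\mu Sx\|_S\le\|\psi\|_S$. Since $K_Ux=(\psi-\mu Sx)|_U$, estimate \eqref{lip} and Lemma \ref{kernel}(d) give $\|x\|\lesssim1$. Finally, Lemmas \ref{spec} and \ref{transfer} yield $W_\gamma(u)\lesssim\gamma^2\sum_l\rho_l\mu_l^2\lesssim\gamma^2\delta^{-4}$. \qed

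\section{Proof of Random Input Analysis}

Throughout this section, $n=n_1$.

\subsection{Proof of Lemma \ref{scalar}(a)}
Parametrize $\M$ by arclength, and order the inputs as $s_1<\dots<s_n$. Put $g_k=s_{k+1}-s_k$. Let $\omega_k=g_{k-1}+g_k$ for $1<k<n$, and $\omega_1=\omega_n=1$. For $1<k<n$ we use the identity
\[
\Delta_k\psi:=\frac{\psi(s_{k+1})-\psi(s_k)}{g_k}-\frac{\psi(s_k)-\psi(s_{k-1})}{g_{k-1}}=\int\varphi_k\psi'',
\]
where $\psi''$ may be a measure.

\textbf{Step 1: the kernels on the arc.} The angle between two points of the arc is $|s-t|$ times a smooth symmetric function that equals one on the diagonal. Hence
\[
K=\tfrac12\cos\theta-|s-t|\alpha_1(s,t),\qquad S=\tfrac12\cos\theta+|s-t|^3\alpha_3(s,t),
\]
where $\cos\theta,\alpha_1,\alpha_3$ are smooth and symmetric. On the diagonal, $\alpha_1=1/(2\pi)$ and $\alpha_3=1/(6\pi)$, so by symmetry their gradients vanish there. Differentiating twice in $s$ gives, for every $v\in\R^n$,
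\[
(Kv)''=-\tfrac1\pi v+K_2v,\qquad(Sv)''=-2Kv+S_2v .
\]
Here $v$ is regarded as a measure. The kernel $K_2$ is a smooth function plus $|s-t|$ times a smooth function, and $S_2$ is a smooth function plus $|s-t|^3$ times a smooth function.

By Lemma \ref{kernel}(c), $|\langle v,\psi\rangle|\lesssim\min\{|v|_K\|\psi\|_{H^1},|v|_S\|\psi\|_{H^2}\}$. The functions $K_2(s,\cdot)$ are bounded in $H^1$, and the functions $S_2(s,\cdot)$ are bounded in $H^2$. Integration in $s$ against $K$ or $K_2$ maps $L^2$ boundedly to $H^2$. It follows that
\begin{equation}\label{E1}
\|K_2v\|_\infty\lesssim|v|_K,\qquad\|Kv\|_{L^2}+\|K_2v\|_{L^2}+\|S_2v\|_\infty\lesssim|v|_S .
\end{equation}
All nodes lie on one side of $s_1$, and on one side of $s_n$. At these two points the absolute value in $K$ can therefore be dropped, which gives
\begin{equation}\label{E2}
|Kv(s_1)|+|Kv(s_n)|+|(Kv)'(s_1-)|+|(Kv)'(s_n+)|\lesssim|v|_S .
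\end{equation}
We also note that
\begin{equation}\label{E3}
|K_U^{-1}S_Uv|_K\lesssim|v|_S .
\end{equation}
Indeed, $x=K_U^{-1}S_Uv$ satisfies $|x|_K^2=x^TS_Uv\le|x|_S|v|_S\lesssim|x|_K|v|_S$.

\textbf{Step 2: the size of the coefficients.} Fix $i$. Let $r_i\le r_i'$ be the distances from $s_i$ to its two nearest nodes. We claim that
\begin{equation}\label{beta}
|v^\mu|_S^2\lesssim\beta_i:=\min\Big\{\omega_i,\ \frac1{\mu^2r_i^2r_i'}\Big\}.
\end{equation}
The second bound is Lemma \ref{energy}. Simultaneous diagonalization of $K_U$ and $S_U$ shows that $|v^\mu|_S\le|v^0|_S$, so it suffices to prove the first bound for $\mu=0$.

Let $x=K_U^{-1}S_Uv^0$. Then $x_i=|v^0|_S^2$, and $Kx=Sv^0$ at the nodes. If $1<i<n$, applying $\Delta_i$ and using \eqref{E1} and \eqref{E3} gives
\[
x_i=\pi\int\varphi_i\big(K_2x-(Sv^0)''\big)\lesssim\omega_i^{1/2}|v^0|_S .
\]
If $i=1$, then $(Kx-Sv^0)'$ vanishes somewhere in $(s_1,s_2)$. Lemma \ref{kernel}(d), \eqref{E1} and \eqref{E3} thus give $|(Kx)'(s_1+)|\lesssim|v^0|_S$. The jump of $(Kx)'$ at $s_1$ is $-x_1/\pi$, so \eqref{E2} gives $x_1\lesssim|v^0|_S$. The case $i=n$ is the same, and \eqref{beta} follows.

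A function $\psi$ that vanishes at both ends of an interval of length $g$ satisfies $\int\psi^2\le g^4\int(\psi'')^2$. Hence
\[
\int_J(f_i^0-\varphi_i)^2\le g_{\max}^4\|K_2v^0\|_{L^2}^2\lesssim g_{\max}^4\omega_i .
\]
Summing over $i$ proves the second assertion of the lemma.

\textbf{Step 3: localization.} Let $\mu>0$ and $v=v^\mu$. Let $a$ be the piecewise linear interpolant of $Kv$. By \eqref{E1}, $|Kv-a|\lesssim|v|_S$ on $J$. Since $Kv+\mu Sv=\varphi_i$ at the nodes,
\[
(\mathcal Ba)_k:=-\Delta_ka+2\mu\int\varphi_ka=-\Delta_k\varphi_i+O(\mu\omega_k|v|_S),\qquad1<k<n .
\]
As in the classical theory of splines, this system is diagonally dominant. Row $k$ has the diagonal entry $g_{k-1}^{-1}+g_k^{-1}+2\mu\omega_k/3$ and the off-diagonal entries $-g^{-1}+\mu g/3$ for $g=g_{k-1},g_k$. The margin of dominance is at least $\mu\omega_k/3$.

Let $b$ be the piecewise linear function with $b(s_1)=b(s_n)=0$ and $(\mathcal Bb)_k=-\Delta_k\varphi_i$. Consider a node at which $|a-b|$ is largest. Using dominance if it is an interior node and \eqref{E2} otherwise, we get $|a-b|\lesssim|v|_S$. Consequently,
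\[
|Kv-b|\lesssim|v|_S\ \text{ on }J,\qquad\|b\|_{L^2(J)}\lesssim|v|_S .
\]

For $i+2\le k<n$ we have $(\mathcal Bb)_k=0$. By dominance, $|b(s_{k+1})|\le|b(s_k)|$ then implies $|b(s_k)|\le|b(s_{k-1})|$. Starting from $b(s_n)=0$, we see that $|b(s_k)|$ is nonincreasing for $k\ge i+1$. Similarly, it is nondecreasing for $k\le i-1$.

Put $X_k=\max\{b(s_k)^2,b(s_{k+1})^2\}+|v|_S^2$. Then $\sum_kg_kX_k\lesssim|v|_S^2$. Summation by parts on the two monotone ranges gives $\sum_kg_k^5X_k\le M_i\sum_kg_kX_k$, where
\[
M_i=\sum_{k=i-2}^{i+1}g_k^4+\max_{l\ge i+2}\frac{\sum_{k=i+2}^lg_k^5}{\sum_{k=i+2}^lg_k}+\max_{l\le i-3}\frac{\sum_{k=l}^{i-3}g_k^5}{\sum_{k=l}^{i-3}g_k}.
\]
All indices are restricted to $1,\dots,n-1$, and empty maxima are zero.

The function $f_i^\mu-f_i^0=K(v-v^0)+\mu Sv$ vanishes at the nodes. Hence $v-v^0=-\mu K_U^{-1}S_Uv$, and \eqref{E3} gives $|v-v^0|_K\lesssim\mu|v|_S$. By \eqref{E1}, the second derivative of $f_i^\mu-f_i^0$ on $(s_k,s_{k+1})$ is $O(\mu\sqrt{X_k})$. Therefore
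\begin{equation}\label{local}
\int_J(f_i^\mu-f_i^0)^2\lesssim\mu^2\sum_kg_k^5X_k\lesssim\mu^2M_i\beta_i .
\end{equation}

\textbf{Step 4: expectation.} The $\nu$-measures of the gaps, including the two end gaps, are distributed as $E_k/Z$. Here $E_0,\dots,E_n$ are independent standard exponentials and $Z$ is their sum. These ratios are independent of $Z$, so we may condition on $n/2\le Z\le2n$, an event of probability at least $c$. Multiplying the gaps by factors of order one changes $M_i\beta_i$ by a factor of order one. It therefore suffices to bound $\E[M_i\beta_i]$ for $g_k=E_k/n$.

The two maxima in $M_i$ are then independent of $\beta_i$, which depends only on $g_{i-2},\dots,g_{i+1}$. Each has mean $O(n^{-4})$. To see this, consider $\sum_{k=1}^lE_k^5/\sum_{k=1}^lE_k$. For $l\le2$ it is at most $E_1^4+E_2^4$. For $l\ge3$ it is the product of $l^{-1}\sum_{k=1}^lE_k^5$ and $l/\sum_{k=1}^lE_k$. Both are square integrable reverse submartingales, so the inequalities of Doob and Cauchy--Schwarz bound the mean of the supremum.

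The remaining factors $E_k^4$ are absorbed by replacing $e^{-E_k}$ with $Ce^{-E_k/2}$ in the density. Let $1<i<n$. By symmetry, we may restrict to $E_i\le E_{i-1}$. Then
\[
\beta_i\le\min\Big\{\frac{2E_{i-1}}n,\ \frac{n^3}{\mu^2E_i^2E'}\Big\},\qquad E'=\min\{E_{i-1},E_{i+1}\}.
\]
Since $\int_0^\infty\min\{A,B/x^2\}\,dx=2\sqrt{AB}$, integration over $E_i$ gives at most $C(n/\mu)\sqrt{E_{i-1}/E'}$, which is integrable in the other variables. Hence $\E[M_i\beta_i]\lesssim n^{-3}/\mu$.

For $i=1$, we have $\beta_1\le\min\{1,n^3/(\mu^2E_1^2E_2)\}$, and the same computation gives $\E[M_1\beta_1]\lesssim n^{-5/2}/\mu$. The case $i=n$ is symmetric. Summing \eqref{local} over $i$ gives the bound $O(\mu n^{-2})$. \qed

\subsection{Proof of Lemma \ref{scalar}(b)}
We use the duality argument for improved interpolation error from \cite{Sch}. Put $\tau=(D+1)/2$, and let $\mathsf K,\mathsf S$ be the integral operators on $\M$ with kernels $K,S$. Their singular parts are $\theta$ and $\theta^3$ times smooth functions that do not vanish on the diagonal. They are therefore elliptic pseudodifferential operators of orders $-2\tau$ and $-2\tau-2$ (see \cite[Chapter 7]{Tay} for this calculus).

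By Lemma \ref{kernel}(c), $\langle\chi,\mathsf K\chi\rangle\gtrsim\|\chi\|^2_{H^{-\tau}}$. Hence $\mathsf K:H^s\to H^{s+2\tau}$ is invertible for every $s$, and $\langle\mathsf K^{-1}\psi,\psi\rangle\asymp\|\psi\|_{H^\tau}^2$. Moreover, $|\langle\chi,Sv\rangle|\le|\chi|_S|v|_S\lesssim\|\chi\|_{H^{-\tau-1}}|v|_S$, so $\|Sv\|_{H^{\tau+1}}\lesssim|v|_S$.

Let $\bar h$ be the largest distance from a point of $\M$ to the set of inputs. Since $\tau>D/2$, every $\psi\in H^\tau(\M)$ that vanishes at the inputs satisfies $\|\psi\|_{L^2}\lesssim\bar h^\tau\|\psi\|_{H^\tau}$. This is the zeros lemma of \cite{FW} when $\bar h$ is small, and it is trivial otherwise. By interpolation, $\|\psi\|_{H^{\tau-1}}\lesssim\bar h\|\psi\|_{H^\tau}$.

Apply this to $\psi=f_i^\mu-f_i^0=K(v^\mu-v^0)+\mu Sv^\mu$. Since $\langle v^\mu-v^0,\psi\rangle=0$,
\[
\|\psi\|_{H^\tau}^2\lesssim\mu\langle\mathsf K^{-1}Sv^\mu,\psi\rangle\lesssim\mu|v^\mu|_S\|\psi\|_{H^{\tau-1}}\lesssim\mu\bar h|v^\mu|_S\|\psi\|_{H^\tau}.
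\]
Let $r_i$ be the distance from $u_i$ to the nearest other input. Lemma \ref{energy} now gives
\[
\|\psi\|_{L^2}^2\lesssim\bar h^{D+3}\mu^2|v^\mu|_S^2\le\bar h^{D+3}\mu\mathcal E\lesssim\mu\bar h^{D+3}/r_i .
\]
A union bound over a net shows that every fixed $L^k$ norm of $\bar h$ is $O((\log n/n)^{1/D})$. Also $\mathbb P(r_i\le r)\lesssim nr^D$, so $\|1/r_i\|_{L^{3/2}}\lesssim n^{1/D}$ because $D\ge2$. H\"older's inequality and summation over $i$ finish the proof. \qed

\subsection{Proof of Theorems \ref{arc} and \ref{many}}
\textbf{Upper bounds.} The weights $\rho_l$ do not depend on the inputs, so Lemmas \ref{transfer} and \ref{scalar} give Theorem \ref{many}(a). For $D=1$ they give $\E\int_JW_\gamma\,d\nu\lesssim R$, and hence
\[
\Big|\sqrt{\E\bar V_\gamma}-\sqrt{\E\bar V_0}\Big|\lesssim\sqrt R .
\]
The average of $\sum_i\varphi_i^2$ over each gap is $2/3$. The second assertion of Lemma \ref{scalar}(a) therefore gives $\bar V_0=\frac23\nu(J)+O(g_{\max})$. This proves the upper bound and the limit in Theorem \ref{arc}.

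\textbf{Close pairs.} Let $h=c_1n^{-1/D}\le1$, with $c_1$ so small that $h$ is below the injectivity radius and every ball of radius $h$ has $\nu$-measure at most $1/(4n)$. Let $t\ge2/\epsilon$. Call an ordered pair $(i,i')$ \emph{close} if $h/(2t)\le\operatorname{dist}(u_i,u_{i'})\le h/t$ and $u_i$ is at distance at least $h$ from $\partial\M$ and from all remaining inputs. The number $N$ of close pairs satisfies $\E N\asymp nt^{-D}$.

Two close pairs are either disjoint or equal as sets. The distance conditions for disjoint pairs are independent, so $\E N^2\le2\E N+C(\E N)^2$. If $t\le n^{1/D}$, the Paley--Zygmund inequality gives $N\gtrsim nt^{-D}$ with probability at least $c$.

Now suppose that $C\le t\le cR$. By Lemma \ref{spec}, Lemma \ref{over}(a) applies to every close pair and every $\mu=\gamma\mu_l$ with $l\ge n_2/2$. For each such $l$, both $|f_{i'}^\mu|$ and $|f_{i'}^\mu-f_{i'}^0|$ are at least $\epsilon t/16$ on a fixed fraction $\kappa$ of the shell about $u_i$. By averaging, there is a fraction $\kappa/2$ of the shell at whose points this holds for a fraction $\kappa/2$ of these $l$. There, Lemma \ref{transfer} gives $V_\gamma,W_\gamma\gtrsim t^2$. No point lies in more than two shells, so the set obtained has measure $\gtrsim N/n$. This proves Theorem \ref{many}(b).

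If $D=1$, the bound holds on the whole shell. One half of the shell lies in $J$, because $n\ge3$. Hence $\bar V_\gamma\gtrsim t^2N/n$. Taking $t=cR$ gives $\E\bar V_\gamma\gtrsim R$ when $R$ is large. Taking $t=c\min\{R,n\}$ gives $\bar V_\gamma\gtrsim\min\{R,n\}$ with probability at least $c$ when this minimum is large.

\textbf{Isolated inputs.} Let $D=1$, and let $N'$ count the interior inputs whose two adjacent gaps both have $\nu$-measure greater than $1/(4n)$. These gaps have length at least $h$. We have $N'\le n$ and
\[
\E N'=(n-2)\Big(1-\frac1{2n}\Big)^n\ge\frac n6,
\]
so $N'\gtrsim n$ with probability at least $c$. Lemmas \ref{over}(b) and \ref{transfer} give $\bar V_\gamma\gtrsim hN'$ for every $\gamma\ge0$. This supplies the constant term in both lower bounds of Theorem \ref{arc} and covers the remaining cases. \qed

\subsection{Proof of Corollary \ref{exact}}
For $\gamma=0$, the prediction is $\sum_if_i^0(u)z^i$. By Lemma \ref{scalar}(a) and the Cauchy--Schwarz inequality, its mean squared distance from $\sum_i\varphi_i(u)z^i$ is $O(\|G^*\|_\infty^2\,n\,\E g_{\max}^4)$. This tends to zero, since $\E g_{\max}^4\lesssim(\log n/n)^4$. The piecewise linear interpolant converges by uniform continuity.

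For $\gamma=1$, consider the seminorms
\[
Q_n(G^*)=\Big(\E\int_J\frac1{n_2}\|\A_1(u)z\|^2d\nu\Big)^{1/2}.
\]
They are continuous because $\E\bar V_1<\infty$, and $|Q_n-\sqrt{\mathrm{Err}_n}|\le\|G^*\|_\infty$. Choose continuous functions $0\le b_j\le1$ with disjoint supports and $b_j(y_j)=1$. Let
\[
G^*(u)(y)=\cos(\Lambda s+\phi)\sum_j\xi_jb_j(y),
\]
where $s$ is the arclength coordinate of $u$. The signs $\xi_j$, the phase $\phi$ and the frequency $\Lambda$ are independent, with $\xi_j$ and $\phi$ uniform and $\Lambda\sim\mathcal N(0,L^2)$. For fixed distinct inputs, the second moment matrix of the labels tends to $\frac12I$ as $L\to\infty$. By Fatou's lemma and Theorem \ref{arc},
\[
\sup_{\|G^*\|_\infty\le1}Q_n(G^*)^2\ge\tfrac12\E\bar V_1\gtrsim(n\delta_n)^{-2}\to\infty .
\]
The Banach--Steinhaus theorem gives the conclusion. \qed

\subsection{Proof of Theorem \ref{pinn}}
The identity $\A_0=(f^0)^T\otimes I$ and the lower bounds of Lemma \ref{transfer} hold for any positive definite $K_Y$ and $S_Y$. The only other property of the mesh used in the lower bounds of Theorems \ref{worst}--\ref{many} is $\mu_l\gtrsim l^{2/d}$.

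Each entry of $\Phi$ is locally Lipschitz and positively homogeneous of degree three in $w$. For $F=v^T\Phi$, polar coordinates give
\[
v^TS_Yv=\E\|w\|^6\int_{\Sp^d}F^2,\qquad v^TK_Yv=\E\|w\|^4\int_{\Sp^d}\big(9F^2+\|\nabla_{\Sp}F\|^2\big),
\]
with normalized surface measure. The Rayleigh--Ritz argument of Lemma \ref{spec} now gives $\mu_l\gtrsim l^{2/d}$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{kernel}
The kernels $K$ and $S$ have the following properties.

(a) For a signed measure $v$ on $\Sp^k$, let $F_v(w)=\int\sigma(w^Tx)\,dv(x)$. With normalized surface measure,
\begin{equation}\label{dir}
|v|_S^2=(k+1)\int_{\Sp^k}F_v^2,\qquad|v|_K^2=\int_{\Sp^k}\big(F_v^2+\|\nabla_{\Sp}F_v\|^2\big).
\end{equation}
In particular, $|v|_S\lesssim|v|_K$.

(b) If the $b_j$ are $r$-bumps with disjoint supports, then
\[
\Big\|\sum_jx_jb_j\Big\|_K^2\lesssim r^{-1}\|x\|^2,\qquad\Big\|\sum_jx_jb_j\Big\|_S^2\lesssim r^{-3}\|x\|^2 .
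\]

(c) If $v$ is supported on a family $\M$, then $|\langle v,\psi\rangle|\lesssim|v|_K\|\psi\|_{H^{(D+1)/2}(\M)}$ and $|\langle v,\psi\rangle|\lesssim|v|_S\|\psi\|_{H^{(D+3)/2}(\M)}$.

(d) We have $|f(x')-f(x)|\lesssim\|f\|_K\|x'-x\|^{1/2}$ and $\|f\|_\infty+\operatorname{Lip}(f)\lesssim\|f\|_S$. For each $x$ there is a vector $a$ with $\|a\|\le\|f\|_S$ and
\[
|f(x')-f(x)-a^T(x'-x)|\lesssim\|f\|_S\|x'-x\|^{3/2}.
\]
\end{lemma}

\begin{proof}
(a) By definition, $|v|_S^2=\E F_v(w)^2$ and $|v|_K^2=\E\|\nabla F_v(w)\|^2$. Use polar coordinates and the homogeneity of $F_v$.

(b) On spherical harmonics of even degree $l$, the eigenvalue of $S$ has order $(1+l)^{-(k+3)}$ \cite[Appendix D]{Bach}. If the density of $v$ is such a harmonic, then $F_v$ is a multiple of it on the sphere. By \eqref{dir}, the corresponding eigenvalue of $K$ has order $(1+l)^{-(k+1)}$. Given $f$, multiply it by a fixed cutoff that equals one on $\Omega^k$ and is supported in the open upper hemisphere, and extend it evenly. This shows that
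\begin{equation}\label{sob}
\|f\|_K\lesssim\|f\|_{H^{(k+1)/2}(\Sp^k)},\qquad\|f\|_S\lesssim\|f\|_{H^{(k+3)/2}(\Sp^k)} .
\end{equation}
Finally, $\|\sum_jx_jb_j\|_{H^s}^2\lesssim r^{k-2s}\|x\|^2$ holds for integers $s\ge0$, and for all $s\ge0$ by interpolation.

(c) For $s>0$, there is a bounded extension operator from $H^s(\M)$ to $H^{s+(q-D)/2}(\Sp^q)$, by the inverse trace theorem \cite[Chapter 4]{Tay}. Apply \eqref{sob} to the extension of $\psi$.

(d) The first bound follows from $K(x,x)+K(x',x')-2K(x,x')\lesssim\|x-x'\|$. For the others, write $f(x)=\E[\alpha(w)\sigma(w^Tx)]$ with $\E\alpha^2=\|f\|_S^2$. The Cauchy--Schwarz inequality bounds $f$ and its Lipschitz constant. Take $a=\E[\alpha(w)wI\{w^Tx\ge0\}]$. The remainder is the expectation of $\alpha(w)$ times $\sigma(w^Tx')-w^Tx'I\{w^Tx\ge0\}$. This factor vanishes unless $w^Tx$ and $w^Tx'$ have different signs, and it is at most $|w^T(x'-x)|$. Polar coordinates in the plane of $x$ and $x'$ bound its mean square by $C\|x'-x\|^3$.
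\end{proof}

\begin{lemma}\label{energy}
Let $r\le r'\lesssim1$. Suppose that one other input is at distance $\gtrsim r$ from $u_i$, and that all remaining inputs are at distance $\gtrsim r'$ from $u_i$. Then, for every $\mu\ge0$,
\[
\mathcal E\lesssim\frac1r,\qquad\mu\mathcal E\lesssim\frac1{r^2r'} .
\]
\end{lemma}

\begin{proof}
Suppose that $\psi$ equals one at $u_i$ and zero at the other inputs. Then $\mathcal E=\langle v^\mu,\psi\rangle$, so the Cauchy--Schwarz inequality gives $\mathcal E\le\|\psi\|_K^2$ and $\mu\mathcal E\le\|\psi\|_S^2$.

For the first bound, take $\psi$ to be an $r$-bump. For the second, take an affine function with gradient $O(1/r)$ that equals one at $u_i$ and zero at the exceptional input. Multiply it by an $r'$-bump that equals one at $u_i$ and zero at the remaining inputs. The product is $r'/r$ times an $r'$-bump. Both bounds now follow from Lemma \ref{kernel}(b).
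\end{proof}

\end{document}
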